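# On the Worst-Case Risk of the Exponentially Weighted Aggregate with the Nuclear-Norm Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider trace regression with fixed design and Gaussian noise. Dalalyan, Grappin and Paris proved a sharp oracle inequality for the exponentially weighted aggregate (EWA) with the nuclear-norm prior. Their result requires a penalty level $\lambda$ of order at least $\sigma v\{\log(m_1+m_2)/n\}^{1/2}$, where $v$ is the variance parameter of the design. We determine how far it can be improved. For every design, the inequality remains true as soon as $\lambda\ge(3+\varepsilon)\sigma v/\sqrt n$, up to an additive term of order $\sigma^2(m_1+m_2)/n$ for fixed $\varepsilon$ and confidence level. The constant 3 cannot be lowered. More precisely, take $m\times m$ matrices of rank $r\le m/2$, a sample size $n\ge m^2$, and designs with variance parameter at most $v$ and compatibility factor at least $\kappa$, where $v^2\ge2\kappa m$. At every temperature $\tau$, the worst-case prediction risk is of order $\lambda^2r/\kappa+m^2\tau$ when $\lambda\ge(3+\varepsilon)\sigma v/\sqrt n$. A further term $\sigma^2m^2/n$ appears when $\lambda\le(3-\varepsilon)\sigma v/\sqrt n$. The results include nuclear-norm penalised least squares, which is the case $\tau=0$.

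*MSC subject classifications:* Primary 62J05; secondary 62H12.

*Keywords:* trace regression, exponential weights, nuclear norm, oracle inequality, lower bound, compatibility factor.

## 1. Introduction

We study the prediction risk of the exponentially weighted aggregate in the trace-regression model
$$
y_i=\langle \mathbf X_i,\mathbf B^\star\rangle+\xi_i,\qquad i=1,\dots,n. \tag{1}
$$
The design $\mathcal X=(\mathbf X_1,\dots,\mathbf X_n)$ consists of deterministic $m_1\times m_2$ matrices, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{Tr}(\mathbf A^\top\mathbf B)$. Throughout, the noise $\boldsymbol\xi$ has the distribution $\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ with $\sigma>0$. The loss is $\ell_n(\mathbf B,\mathbf B^\star)=\frac1n\sum_i\langle\mathbf X_i,\mathbf B-\mathbf B^\star\rangle^2$.

Let $\|\cdot\|_1$ be the nuclear norm. Given a penalty level $\lambda>0$ and a temperature $\tau>0$, the EWA with the nuclear-norm prior is the mean $\widehat{\mathbf B}=\widehat{\mathbf B}_{\lambda,\tau}$ of the pseudo-posterior density
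$$
\widehat\pi_n(\mathbf B)\propto e^{-V_n(\mathbf B)/\tau},\qquad V_n(\mathbf B)=\frac1{2n}\sum_{i=1}^n\big(y_i-\langle\mathbf X_i,\mathbf B\rangle\big)^2+\lambda\|\mathbf B\|_1 .
$$
For $\tau=\sigma^2/n$ this is a Bayesian posterior mean. For $\tau=0$ we let $\widehat{\mathbf B}$ be any minimiser of $V_n$.

Dalalyan, Grappin and Paris (2018, Theorem 3), extending a result of Koltchinskii, Lounici and Tsybakov (2011), obtained a risk bound valid for all designs. It involves the variance parameter
$$
v_{\mathcal X}=\Big\|\frac1n\sum_i\mathbf X_i\mathbf X_i^\top\Big\|^{1/2}\vee\Big\|\frac1n\sum_i\mathbf X_i^\top\mathbf X_i\Big\|^{1/2}
$$
and a compatibility factor $\kappa$, recalled in Section 2. For $\mathbf B^\star$ of rank $r$, their bound says that with probability at least $1-\delta$,
$$
\ell_n(\widehat{\mathbf B},\mathbf B^\star)\le\frac{9\lambda^2r}{4\kappa}+2m_1m_2\tau\qquad\text{if}\qquad\lambda\ge2\sigma v_{\mathcal X}\Big(\frac2n\log\frac{m_1+m_2}\delta\Big)^{1/2}. \tag{2}
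$$
Luu, Fadili and Chesneau (2017) proved bounds of the same form for more general penalties and losses.

The condition on $\lambda$ makes the penalty dominate the operator norm of the noise matrix $\frac1n\sum_i\xi_i\mathbf X_i$. The logarithm comes from the matrix concentration inequality used to bound this norm (Tropp, 2015). It can be avoided for designs on which the norm itself has no logarithm. This is the case under an upper restricted isometry condition and for Gaussian measurements (Candès and Plan, 2011; Negahban and Wainwright, 2011; Rohde and Tsybakov, 2011; Bellec, Lecué and Tsybakov, 2017). It is also the case when the covariance of the noise matrix is small in the sense of Bandeira, Boedihardjo and van Handel (2023). For general designs, however, the norm does contain the logarithm.

On the side of lower bounds, Bellec (2018) identified two obstacles for convex penalised least squares, the noise barrier and the large-signal bias, and applied them to the nuclear norm among other penalties. Castillo, Schmidt-Hieber and van der Vaart (2015) showed that the posterior with the Laplace prior is suboptimal in the sparse sequence model. These works leave three questions about (2) unanswered.

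**Q1.** How small can $\lambda$ be if a bound such as (2) is to hold for every design?

**Q2.** Are the two terms $\lambda^2r/\kappa$ and $m_1m_2\tau$ both necessary?

**Q3.** Can a data-driven choice of $(\lambda,\tau)$ improve the dependence on $v_{\mathcal X}$ and $\kappa$?

We show that the answer to Q1 is $3\sigma v_{\mathcal X}/\sqrt n$. Any constant larger than 3 suffices for all designs, and no smaller constant does. Thus the logarithm can always be removed from the fast rate, although the penalty may then lie far below the norm of the noise matrix. This contrasts with sparse vectors, for which the minimax rate contains a logarithm even when the design is orthonormal.

For square matrices, we answer Q2 by computing the order of the worst-case risk at every temperature and at every penalty level away from the threshold. Both terms are necessary. The answer to Q3 is negative for bounded temperatures, except that one can always fall back on the least-squares rate.

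Section 2 fixes the notation. Section 3 contains the oracle inequality and Section 4 the lower bounds. Section 5 concludes, and the proofs are gathered in Section 6.

## 2. Notation

We write $[k]=\{1,\dots,k\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the Euclidean norm is $\|\cdot\|_2$, and $\preceq$ is the semidefinite order. We set
$$
\sigma_n=\frac{\sigma}{\sqrt n},\qquad\boldsymbol\zeta=\frac{\boldsymbol\xi}{\sqrt n},\qquad\mathcal A\mathbf U=\frac1{\sqrt n}\big(\langle\mathbf X_i,\mathbf U\rangle\big)_{i\in[n]},\qquad\mathcal A^*\boldsymbol x=\frac1{\sqrt n}\sum_ix_i\mathbf X_i .
$$
Then $\ell_n(\mathbf B,\mathbf B^\star)=\|\mathcal A(\mathbf B-\mathbf B^\star)\|_2^2$.

Let $\bar{\mathbf B}$ be a matrix and $J\subset[\operatorname{rank}\bar{\mathbf B}]$. Let the columns of $\mathbf V_{1,J}$ and $\mathbf V_{2,J}$ be the left and right singular vectors of $\bar{\mathbf B}$ with indices in $J$. Put
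$$
\mathcal P_{\bar{\mathbf B},J^c}(\mathbf U)=(\mathbf I-\mathbf V_{1,J}\mathbf V_{1,J}^\top)\,\mathbf U\,(\mathbf I-\mathbf V_{2,J}\mathbf V_{2,J}^\top),\qquad\mathcal P^\perp_{\bar{\mathbf B},J^c}(\mathbf U)=\mathbf U-\mathcal P_{\bar{\mathbf B},J^c}(\mathbf U).
$$
We drop the subscripts when they are clear. The range of $\mathcal P^\perp$ has dimension $|J|(m_1+m_2-|J|)$, and its elements have rank at most $2|J|$.

The compatibility factor $\kappa_{\bar{\mathbf B},J}$ is the largest $\kappa$ such that
$$
\|\mathcal P^\perp\mathbf U\|_1-\tfrac13\|\mathcal P\mathbf U\|_1\le(|J|/\kappa)^{1/2}\,\|\mathcal A\mathbf U\|_2\qquad\text{for all }\mathbf U, \tag{3}
$$
and it is zero if no positive $\kappa$ has this property. This is the quantity $\kappa_{\bar{\mathbf B},J,3}$ of Dalalyan, Grappin and Paris (2018). We write $\kappa_{\bar{\mathbf B}}$ when $J=[\operatorname{rank}\bar{\mathbf B}]$. By convention, $|J|/\kappa_{\bar{\mathbf B},J}=0$ when $J=\varnothing$.

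## 3. Risk bound without the logarithm

The first result makes no assumption on the design.

**Theorem 1.** *Let the data follow model (1). Let $\tau\ge0$ and $\lambda\ge(3+\varepsilon)\sigma v_{\mathcal X}/\sqrt n$ for some $\varepsilon>0$, and put $L_\varepsilon=\{\log(1+3/\varepsilon)\}^{1/2}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\ell_n(\widehat{\mathbf B},\mathbf B^\star)\le{}&\inf_{\bar{\mathbf B},\,J}\Big\{\ell_n(\bar{\mathbf B},\mathbf B^\star)+4\lambda\|\mathcal P_{\bar{\mathbf B},J^c}(\bar{\mathbf B})\|_1+\frac{9\lambda^2|J|}{4\kappa_{\bar{\mathbf B},J}}\Big\}+2m_1m_2\tau\\
&+\frac{\sigma^2}n\Big\{4L_\varepsilon(m_1+m_2)+54\log\frac1\delta\Big\}.
\end{aligned} \tag{4}
$$

The first line of (4) is the bound of Dalalyan, Grappin and Paris, with the same constants. The condition on $\lambda$ now involves neither the dimensions nor $\delta$. The next proposition shows that the term in $m_1+m_2$ costs only a constant factor when $J\neq\varnothing$.

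**Proposition 1.** *If $J\ne\varnothing$, then $\kappa_{\bar{\mathbf B},J}\le v_{\mathcal X}^2/(m_1\vee m_2)$. In particular, if $\lambda\ge3\sigma_nv_{\mathcal X}$, then*
$$
\sigma_n^2(m_1+m_2)\le\frac{2\lambda^2}{9\kappa_{\bar{\mathbf B},J}}. \tag{5}
$$

*Proof.* Let $\mathbf O$ be uniformly distributed among the $m_2\times|J|$ matrices with orthonormal columns, and put $\mathbf U=\mathbf V_{1,J}\mathbf O^\top$. Then $\mathcal P\mathbf U=0$ and $\|\mathbf U\|_1=|J|$, so (3) gives $\kappa_{\bar{\mathbf B},J}|J|\le\|\mathcal A\mathbf U\|_2^2$. The entries of $\mathbf O$ are centred and uncorrelated, with variance $1/m_2$. Hence
$$
\mathbb E\|\mathcal A\mathbf U\|_2^2=\frac1{nm_2}\sum_i\|\mathbf X_i^\top\mathbf V_{1,J}\|_F^2\le\frac{|J|v_{\mathcal X}^2}{m_2}.
$$
Transposition gives the same bound with $m_1$. $\square$

Take, for instance, $\lambda=4\sigma v_{\mathcal X}/\sqrt n$ and $\mathbf B^\star$ of rank $r\ge1$. Integrating (4) over $\delta$ gives, with an absolute constant $C$,
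$$
\mathbb E\,\ell_n(\widehat{\mathbf B},\mathbf B^\star)\le C\,\frac{\sigma^2v_{\mathcal X}^2\,r}{n\,\kappa_{\mathbf B^\star}}+2m_1m_2\tau. \tag{6}
$$

No bound on the norm of the noise matrix can yield this result through the usual argument. To see this, let $m_1=m_2=m$, and let $\mathcal A$ return the entries of $\mathbf U$, with the diagonal ones multiplied by $\sqrt m$. Then $v_{\mathcal X}^2=2m-1$, and all compatibility factors are at least $1/2$. For $\tau\le\sigma^2/(nm)$, inequality (6) gives the rate $\sigma^2rm/n$. Yet the diagonal of the noise matrix $\mathcal A^*\boldsymbol\zeta$ has an entry of order $\sigma_nv_{\mathcal X}\sqrt{\log m}$. The event $\|\mathcal A^*\boldsymbol\zeta\|\le\lambda$ therefore has probability tending to zero.

Instead, we split the noise into two parts. One is dominated by the penalty, and the other has a small Euclidean norm. The following proposition provides this splitting.

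**Proposition 2.** *Let $\mathbf A_1,\dots,\mathbf A_N$ be $m_1\times m_2$ matrices with $\sum_i\mathbf A_i\mathbf A_i^\top\preceq\mathbf I$ and $\sum_i\mathbf A_i^\top\mathbf A_i\preceq\mathbf I$. For $t>2$, let $K=\{\boldsymbol x\in\mathbb R^N:\|\sum_ix_i\mathbf A_i\|\le t\}$. If $\boldsymbol g\sim\mathcal N(\mathbf 0,\mathbf I_N)$, then*
$$
\mathbb E\operatorname{dist}(\boldsymbol g,K)^2\le(m_1+m_2)\Big(\log\frac t{t-2}\Big)^{1/2}.
$$

This tool comes from recent work on the Matrix Spencer conjecture. Bansal, Jiang and Meka (2023) introduced the idea of discarding a few directions in which the series is far from its free counterpart. The small-ball estimate of Akbas and Sra (2026, Theorem 1.4), combined with Gaussian concentration, gives a bound of order $m_1+m_2$ at $t=4$. That would be enough for a version of Theorem 1 with 6 in place of $3+\varepsilon$.

The exact threshold requires every $t>2$, so we prove Proposition 2 in full. From Kathuria (2026) we borrow a potential that combines the formula of Lehner (1999) with a variable covariance, and the principle that a cap on the covariance derivative controls the curvature. We use them with a logarithmic barrier and the maximum principle for the heat equation.

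Two further ingredients of Theorem 1 have precedents for the lasso. Dalalyan, Hebiri and Lederer (2017) project the noise away from the active directions. Bellec, Lecué and Tsybakov (2018) use a tuning that is free of $\delta$ and lies below the dual norm of the noise.

## 4. Lower bounds

In this section $m_1=m_2=m$. Let $\mathcal D(r,v,\kappa)$ be the set of pairs $(\mathcal X,\mathbf B^\star)$ such that $\operatorname{rank}\mathbf B^\star=r$, $v_{\mathcal X}\le v$ and $\kappa_{\mathbf B^\star}\ge\kappa$. These are exactly the features of the problem that enter (2). Define
$$
\mathcal R(\lambda,\tau)=\sup_{(\mathcal X,\mathbf B^\star)\in\mathcal D(r,v,\kappa)}\mathbb E\,\ell_n(\widehat{\mathbf B}_{\lambda,\tau},\mathbf B^\star).
$$
We assume that
$$
1\le r\le m/2,\qquad v^2\ge2\kappa m>0,\qquad n\ge2rm. \tag{7}
$$
The last two conditions are necessary up to a factor 2. Indeed, the class is empty if $v^2<\kappa m$, by Proposition 1. It is also empty if $n<r(2m-r)$, since (3) forces $\mathcal A$ to be injective on the range of $\mathcal P^\perp$.

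### 4.1. Worst-case risk

**Theorem 2.** *Assume (7). Let $\lambda>0$, $\tau\ge0$ and $\varepsilon\in(0,1]$, and put*
$$
Q=\frac{\lambda^2r}\kappa+m^2\tau .
$$
*There are an absolute constant $c>0$ and constants $c_\varepsilon,C_\varepsilon>0$ depending only on $\varepsilon$ such that the following hold.*

*(a) In all cases, $cQ\le\mathcal R(\lambda,\tau)\le2Q+2\sigma^2m^2/n$.*

*(b) If $\lambda\ge(3+\varepsilon)\sigma v/\sqrt n$, then $\mathcal R(\lambda,\tau)\le C_\varepsilon Q$.*

*(c) If $\lambda\le(3-\varepsilon)\sigma v/\sqrt n$ and $n\ge m^2$, then $\mathcal R(\lambda,\tau)\ge c_\varepsilon(Q+\sigma^2m^2/n)$.*

We draw three consequences.

First, the constant 3 in Theorem 1 is optimal. Take $r=1$, $v^2=2\kappa m$ and $\tau=0$. The worst-case risk is of order $\sigma^2m/n$ at $\lambda=(3+\varepsilon)\sigma v/\sqrt n$, and of order $\sigma^2m^2/n$ at $\lambda=(3-\varepsilon)\sigma v/\sqrt n$.

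Second, the logarithm in (2) is a real cost of that tuning. By (a), a penalty level of order $\sigma v(\log m/n)^{1/2}$ has a worst-case risk of order at least $\sigma^2v^2r\log m/(n\kappa)$.

Third, the temperature term cannot be improved. For $\lambda=4\sigma v/\sqrt n$, the EWA has the same worst-case rate as penalised least squares if and only if $\tau$ is at most of order $\sigma^2v^2r/(n\kappa m^2)$. When $v^2$ is of order $\kappa m$, this is $r/m$ times the Bayesian temperature. At the Bayesian temperature itself, the worst-case risk is at least $c\sigma^2m^2/n$ for every $\lambda$. The least favourable design in these statements may depend on $(\lambda,\tau)$.

One construction explains both the constant 3 and the term $m^2\tau$. Condition (3) allows the measurements of the signal to be contaminated by one third of the trace of the block on which $\mathbf B^\star$ vanishes. Shrinking a strong signal then uses up one third of the penalty on that block. The remaining $2\lambda/3$ has to dominate a Wigner matrix whose edge is close to $2\sigma_nv$, which requires $\lambda\ge3\sigma_nv$ asymptotically. At positive temperature, the same contamination tilts the prior on the block and moves its mean trace by an amount of order $m^2\tau/\lambda$. A single additional measurement turns this shift into a loss of order $m^2\tau$.

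**Remark 4.1.** Theorem 2 also holds, with other constants, for a matrix drawn from $\widehat\pi_n$. Its conditional expected loss is $\ell_n(\widehat{\mathbf B},\mathbf B^\star)+\int\|\mathcal A(\mathbf B-\widehat{\mathbf B})\|_2^2\,\widehat\pi_n$, and the integral is at most $m^2\tau$ by (9) below.

### 4.2. Data-driven tuning

The next result uses a single design for all values of the tuning parameters. It therefore covers every rule for selecting them from the data, including rules that know $\mathbf B^\star$.

**Theorem 3.** *Assume (7) and $n\ge m^2$, and let $0\le\bar\tau<\infty$. There is a pair $(\mathcal X,\mathbf B^\star)\in\mathcal D(r,v,\kappa)$ such that, with probability at least $1/11$,*
$$
\inf_{\lambda>0,\ 0\le\tau\le\bar\tau}\ell_n(\widehat{\mathbf B}_{\lambda,\tau},\mathbf B^\star)\ge\frac{\sigma^2}{288\,n}\min\Big\{\frac{v^2r}\kappa,\ m^2\Big\}.
$$

By Theorem 2, this rate is attained uniformly over $\mathcal D(r,v,\kappa)$ by taking $\tau$ small and either $\lambda=4\sigma v/\sqrt n$ or $\lambda$ close to zero. The proof follows the scheme of Bellec (2018): small penalties fit the noise, and large penalties bias a strong signal.

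## 5. Conclusions

The matrix oracle inequality of Dalalyan, Grappin and Paris holds for every design down to the threshold $3\sigma v_{\mathcal X}/\sqrt n$, at the price of a term that the fast rate absorbs. This removes the logarithm from that rate. For square matrices under (7), and penalty levels above the threshold, no bound in terms of $r$, $v_{\mathcal X}$ and $\kappa$ can improve on the two remaining terms by more than a constant. Below the threshold, when $n\ge m^2$, the worst-case risk is at least of the order of that of least squares.

We have not described the transition inside the window $\lambda=(3+o(1))\sigma v/\sqrt n$. Our lower bounds also concern the worst case, so particular designs may tolerate higher temperatures.

## 6. Proofs

### 6.1. The residual of the EWA

Define
$$
\boldsymbol\rho=\frac{\boldsymbol y}{\sqrt n}-\mathcal A\widehat{\mathbf B}=\boldsymbol\zeta-\mathcal A(\widehat{\mathbf B}-\mathbf B^\star),\qquad\mathbf R=\mathcal A^*\boldsymbol\rho .
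$$
Thus $\ell_n(\widehat{\mathbf B},\mathbf B^\star)=\|\boldsymbol\zeta-\boldsymbol\rho\|_2^2$. The first lemma restates the integration by parts argument of Dalalyan, Grappin and Paris (2018, Corollaries 1 and 2).

**Lemma 1.** *For all $\lambda>0$ and $\tau\ge0$,*
$$
\|\mathbf R\|\le\lambda,\qquad\langle\mathbf R,\widehat{\mathbf B}\rangle\ge\lambda\|\widehat{\mathbf B}\|_1-m_1m_2\tau. \tag{8}
$$

*Proof.* For $\tau=0$ these are the optimality conditions. Let $\tau>0$. The density $\widehat\pi_n$ is locally Lipschitz and decays exponentially, and $\nabla V_n$ grows at most linearly. Integration by parts gives $\int\nabla V_n\,\widehat\pi_n=0$ and $\int\langle\mathbf B,\nabla V_n(\mathbf B)\rangle\,\widehat\pi_n=m_1m_2\tau$. Almost everywhere,
$$
\nabla V_n(\mathbf B)=-\mathbf R+\mathcal A^*\mathcal A(\mathbf B-\widehat{\mathbf B})+\lambda\nabla\|\mathbf B\|_1 .
$$
The gradient of the nuclear norm has operator norm at most one, so the first identity yields $\|\mathbf R\|\le\lambda$. The second identity reads
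$$
m_1m_2\tau=\int\|\mathcal A(\mathbf B-\widehat{\mathbf B})\|_2^2\,\widehat\pi_n+\Big(\lambda\int\|\mathbf B\|_1\,\widehat\pi_n-\langle\mathbf R,\widehat{\mathbf B}\rangle\Big). \tag{9}
$$
By Jensen's inequality, the term in parentheses is at least $\lambda\|\widehat{\mathbf B}\|_1-\langle\mathbf R,\widehat{\mathbf B}\rangle\ge0$. The claim follows. $\square$

### 6.2. Proof of Theorem 1

Fix $(\bar{\mathbf B},J)$ such that $q=\lambda(|J|/\kappa_{\bar{\mathbf B},J})^{1/2}$ is finite. Define
$$
F=\{\boldsymbol w\in\mathbb R^n:\mathcal P^\perp\mathcal A^*\boldsymbol w=0\},\qquad K_F=\{\boldsymbol w\in F:\|\mathcal A^*\boldsymbol w\|\le2\lambda/3\}.
$$

**Lemma 2.** *For all $\lambda>0$ and $\tau\ge0$,*
$$
\ell_n(\widehat{\mathbf B},\mathbf B^\star)\le\ell_n(\bar{\mathbf B},\mathbf B^\star)+4\lambda\|\mathcal P\bar{\mathbf B}\|_1+\big(q+\operatorname{dist}(\boldsymbol\zeta,K_F)\big)^2+2m_1m_2\tau .
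$$

*Proof.* Put $\mathbf U=\widehat{\mathbf B}-\bar{\mathbf B}$. By (8),
$$
-\langle\boldsymbol\rho,\mathcal A\mathbf U\rangle\le\lambda(\|\bar{\mathbf B}\|_1-\|\widehat{\mathbf B}\|_1)+m_1m_2\tau.
$$
Substituting the definition of $\boldsymbol\rho$ and expanding the squares, we get
$$
\ell_n(\widehat{\mathbf B},\mathbf B^\star)-\ell_n(\bar{\mathbf B},\mathbf B^\star)\le2\langle\boldsymbol\zeta,\mathcal A\mathbf U\rangle+2\lambda(\|\bar{\mathbf B}\|_1-\|\widehat{\mathbf B}\|_1)-\|\mathcal A\mathbf U\|_2^2+2m_1m_2\tau. \tag{10}
$$
Write the matrices in orthonormal bases that extend $\mathbf V_{1,J}$ and $\mathbf V_{2,J}$. The nuclear norm of $\widehat{\mathbf B}$ is at least the sum of the nuclear norms of its two diagonal blocks. The triangle inequality in each block then gives
$$
\|\bar{\mathbf B}\|_1-\|\widehat{\mathbf B}\|_1\le2\|\mathcal P\bar{\mathbf B}\|_1+\|\mathcal P^\perp\mathbf U\|_1-\|\mathcal P\mathbf U\|_1. \tag{11}
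$$
For $\boldsymbol w\in K_F$ we have $\langle\boldsymbol w,\mathcal A\mathbf U\rangle=\langle\mathcal A^*\boldsymbol w,\mathcal P\mathbf U\rangle$. Therefore
$$
\langle\boldsymbol\zeta,\mathcal A\mathbf U\rangle\le\tfrac23\lambda\|\mathcal P\mathbf U\|_1+\operatorname{dist}(\boldsymbol\zeta,K_F)\,\|\mathcal A\mathbf U\|_2 .
$$
Insert this bound and (11) into (10), and apply (3). The right-hand side of (10) is then at most
$$
4\lambda\|\mathcal P\bar{\mathbf B}\|_1+2\big(q+\operatorname{dist}(\boldsymbol\zeta,K_F)\big)\|\mathcal A\mathbf U\|_2-\|\mathcal A\mathbf U\|_2^2+2m_1m_2\tau .
$$
Maximising over $\|\mathcal A\mathbf U\|_2$ proves the lemma. $\square$

We may assume that $v_{\mathcal X}>0$. Let $(\boldsymbol f_j)$ be an orthonormal basis of $F$, and put $\mathbf A_j=\mathcal A^*\boldsymbol f_j/v_{\mathcal X}$. Completing this basis to a basis of $\mathbb R^n$ shows that the $\mathbf A_j$ satisfy the assumptions of Proposition 2.

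Apply that proposition to the projection of $\boldsymbol\zeta/\sigma_n$ on $F$, with $t=2+2\varepsilon/3$. We have $t\sigma_nv_{\mathcal X}\le2\lambda/3$ and $t/(t-2)=1+3/\varepsilon$. The codimension of $F$ is at most $|J|(m_1+m_2)$. By Pythagoras' theorem and (5),
$$
D^2:=\mathbb E\operatorname{dist}(\boldsymbol\zeta,K_F)^2\le\sigma_n^2(m_1+m_2)(|J|+L_\varepsilon)\le\tfrac29q^2+\sigma_n^2(m_1+m_2)L_\varepsilon .
$$

The distance to $K_F$ is 1-Lipschitz. By Gaussian concentration, with probability at least $1-\delta$ it is at most $D+z$, where $z^2=2\sigma_n^2\log(1/\delta)$. Since $\frac23+\frac8{27}+\frac1{27}=1$, the Cauchy–Schwarz inequality gives
$$
(q+D+z)^2\le\tfrac32q^2+\tfrac{27}8D^2+27z^2\le\tfrac94q^2+4\sigma_n^2(m_1+m_2)L_\varepsilon+54\sigma_n^2\log(1/\delta).
$$
This proves the bound for the fixed pair $(\bar{\mathbf B},J)$. The expression under the infimum in (4) is deterministic, so we conclude by passing to the limit along a minimising sequence. $\square$

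### 6.3. Proof of Proposition 2

Put $d=m_1+m_2$ and replace each $\mathbf A_i$ by $\begin{pmatrix}0&\mathbf A_i\\\mathbf A_i^\top&0\end{pmatrix}$. The matrices are now symmetric and traceless, with $\sum_i\mathbf A_i^2\preceq\mathbf I_d$. The spectrum of $\mathbf A(\boldsymbol x)=\sum_ix_i\mathbf A_i$ is symmetric about zero, so $K=\{\boldsymbol x:\mathbf A(\boldsymbol x)\preceq t\mathbf I\}$.

Directions in the kernel of $\boldsymbol x\mapsto\mathbf A(\boldsymbol x)$ do not affect the distance to $K$. After rotating $\mathbb R^N$ and discarding them, we may assume that $K$ is compact. Let
$$
u(s,\boldsymbol x)=\tfrac12\,\mathbb E\operatorname{dist}(\boldsymbol x+\sqrt s\,\boldsymbol g,K)^2 .
$$
This function is continuous and vanishes on $\{0\}\times K$. For $s>0$ it is smooth and satisfies $\partial_su=\frac12\Delta u$. The function $\operatorname{dist}(\cdot,K)^2-\|\cdot\|_2^2$ is an infimum of affine functions, hence concave. It follows that $\nabla_{\boldsymbol x}^2u\preceq\mathbf I_N$.

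*Step 1: the potential.* For a symmetric matrix $\mathbf C$ with $0\preceq\mathbf C\preceq\mathbf I_N$, let
$$
\Phi_{\mathbf C}(\mathbf W)=\sum_{i,j}C_{ij}\mathbf A_i\mathbf W\mathbf A_j.
$$
This map is self-adjoint and preserves positive semidefiniteness. Call $(s,\boldsymbol x,\mathbf C,\mathbf W)$ feasible if $s\in[0,1]$, $0\preceq\mathbf C\preceq\mathbf I_N$, $\mathbf W\succ0$ and
$$
\mathbf S:=t\mathbf I-\mathbf A(\boldsymbol x)-\mathbf W^{-1}-s\Phi_{\mathbf C}(\mathbf W)\succ0 .
$$
Fix $b,\omega>0$. On the feasible set, define
$$
\Psi=-b\log\det(\mathbf S/t)+\frac s2\operatorname{Tr}(\mathbf I_N-\mathbf C)+\frac{ds^2}{16b}+\omega(s+\operatorname{Tr}\mathbf W)-u(s,\boldsymbol x).
$$
We claim that $\Psi\ge0$.

Feasibility implies $\boldsymbol x\in K$, $\mathbf W^{-1}\preceq2t\mathbf I$ and $\operatorname{Tr}\mathbf S\le td$. In particular, $\log\det(\mathbf S/t)\le0$. Since $u$ is bounded on $[0,1]\times K$, on any sublevel set of $\Psi$ the trace of $\mathbf W$ is bounded and $\det\mathbf S$ is bounded away from zero. The sublevel sets are therefore compact, and $\Psi$ attains its minimum. Moreover, $\Psi\ge0$ when $s=0$. It suffices to show that no minimiser has $s>0$.

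*Step 2: first-order conditions.* Suppose that $(s,\boldsymbol x,\mathbf C,\mathbf W)$ is a minimiser with $s>0$, and put $\mathbf G=b\mathbf S^{-1}$. Stationarity in $\mathbf W$ gives
$$
\mathbf W^{-1}\mathbf G\mathbf W^{-1}=s\Phi_{\mathbf C}(\mathbf G)+\omega\mathbf I. \tag{12}
$$
Let $\boldsymbol\Gamma$ be the Gram matrix of the matrices $\mathbf D_i=\mathbf G^{1/2}\mathbf A_i\mathbf W^{1/2}$, so that $\Gamma_{ij}=\operatorname{Tr}(\mathbf G\mathbf A_i\mathbf W\mathbf A_j)$. The gradient of $\Psi$ in $\mathbf C$ is $s(\boldsymbol\Gamma-\frac12\mathbf I)$. Hence $\mathbf C$ minimises the linear form $\langle\boldsymbol\Gamma-\frac12\mathbf I,\cdot\rangle$ over the matrices between $0$ and $\mathbf I_N$. It thus acts as the identity on the eigenspaces of $\boldsymbol\Gamma$ with eigenvalue below $1/2$, and as zero on those with eigenvalue above $1/2$. In particular, $\mathbf C$ commutes with $\boldsymbol\Gamma$.

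Rotating the coordinates of $\mathbb R^N$, and the $\mathbf A_i$ accordingly, we may assume that $\boldsymbol\Gamma=\operatorname{diag}(\gamma_i)$ and $\mathbf C=\operatorname{diag}(c_i)$. Then
$$
c_i\gamma_i+\tfrac12(1-c_i)=\min(\gamma_i,\tfrac12),\qquad c_i\gamma_i\le\tfrac12 .
$$
Since $s$ can be decreased, we have $\partial_s\Psi\le0$. By the heat equation, this means
$$
\Delta u\ge\sum_i\min(2\gamma_i,1)+\frac{ds}{4b}+2\omega. \tag{13}
$$

*Step 3: second-order conditions.* Let $I=\{i:\gamma_i<1/2\}$. For $i\in I$, keep $s$ and $\mathbf C$ fixed and move along the curve
$$
\boldsymbol x(h)=\boldsymbol x+h\boldsymbol e_i,\qquad\mathbf W(h)=(\mathbf W^{-1}-h\mathbf A_i)^{-1}.
$$
It is feasible for small $|h|$, and it leaves $\mathbf A(\boldsymbol x)+\mathbf W^{-1}$ unchanged. At $h=0$,
$$
\mathbf W''=2\mathbf W\mathbf A_i\mathbf W\mathbf A_i\mathbf W,\qquad\mathbf S'=-\mathbf Z_i,\qquad\mathbf S''=-s\Phi_{\mathbf C}(\mathbf W''),
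$$
where $\mathbf Z_i=s\Phi_{\mathbf C}(\mathbf W\mathbf A_i\mathbf W)$. The second derivative of $\Psi$ along the curve is nonnegative. Using (12), we obtain
$$
\begin{aligned}
\partial_{ii}u&\le\operatorname{Tr}\big\{(s\Phi_{\mathbf C}(\mathbf G)+\omega\mathbf I)\mathbf W''\big\}+\frac1b\|\mathbf G^{1/2}\mathbf Z_i\mathbf G^{1/2}\|_F^2\\
&=2\gamma_i+\frac1b\|\mathbf G^{1/2}\mathbf Z_i\mathbf G^{1/2}\|_F^2 .
\end{aligned}
$$
For $i\notin I$ we use $\partial_{ii}u\le1$. Summing over $i$ gives
$$
\Delta u\le\sum_i\min(2\gamma_i,1)+\frac1b\sum_{i\in I}\|\mathbf G^{1/2}\mathbf Z_i\mathbf G^{1/2}\|_F^2. \tag{14}
$$

*Step 4: the last sum in (14).* Put $\mathbf H_j=\mathbf G^{-1/2}\mathbf W\mathbf A_j\mathbf G^{1/2}$. Define a linear map on all $d\times d$ matrices by
$$
\mathcal L(\mathbf M)=s\sum_jc_j\mathbf D_j\mathbf M\mathbf H_j.
$$
Direct multiplication shows that $\mathbf G^{1/2}\mathbf Z_i\mathbf G^{1/2}=\mathcal L(\mathbf D_i^\top)$. The matrix of $\mathcal L$ is $s\sum_jc_j\mathbf H_j^\top\otimes\mathbf D_j$, and the $\mathbf D_j$ are orthogonal with squared norms $\gamma_j$. Its Hilbert–Schmidt norm therefore satisfies
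$$
\|\mathcal L\|_{\rm HS}^2=s^2\sum_jc_j^2\gamma_j\|\mathbf H_j\|_F^2\le\frac{s^2}2\sum_jc_j\|\mathbf H_j\|_F^2=\frac{s^2}2\operatorname{Tr}\big\{\mathbf G^{-1}\mathbf W\Phi_{\mathbf C}(\mathbf G)\mathbf W\big\}\le\frac{sd}2 .
$$
The last step uses $s\mathbf W\Phi_{\mathbf C}(\mathbf G)\mathbf W\preceq\mathbf G$, which follows from (12).

The matrices $\mathbf D_i^\top$, $i\in I$, are orthogonal with squared norms below $1/2$. Hence
$$
\sum_{i\in I}\|\mathcal L(\mathbf D_i^\top)\|_F^2\le\tfrac12\|\mathcal L\|_{\rm HS}^2\le\frac{sd}4.
$$
With this bound, (14) contradicts (13). This proves that $\Psi\ge0$.

*Step 5: conclusion.* At the point $(1,\mathbf 0,\mathbf I_N,\mathbf I_d)$ we have $\mathbf S\succeq(t-2)\mathbf I$, so this point is feasible. Letting $\omega\to0$ in the inequality $\Psi\ge0$ gives
$$
\tfrac12\,\mathbb E\operatorname{dist}(\boldsymbol g,K)^2\le bd\log\frac t{t-2}+\frac d{16b}.
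$$
Minimising over $b$ completes the proof. $\square$

### 6.4. Two lemmas for the lower bounds

From now on $m_1=m_2=m$ and $k=m-r\ge m/2$. We write matrices in blocks of sizes $r$ and $k$. Let $T$ be the space of matrices whose $(2,2)$ block vanishes, and let $\mathbf U_T$ be the projection of $\mathbf U$ on $T$. The signal will always be
$$
\mathbf B^\star=a\mathbf E,\qquad\mathbf E=\operatorname{diag}(\mathbf I_r,0),\qquad a>0 .
$$
For this signal and $J=[r]$, we have $\mathcal P^\perp\mathbf U=\mathbf U_T$ and $\|\mathcal P\mathbf U\|_1=\|\mathbf U_{22}\|_1$. In particular, $\kappa_{\mathbf B^\star}$ does not depend on $a$. We abbreviate $\ell=\ell_n(\widehat{\mathbf B},\mathbf B^\star)$.

**Lemma 3.** *If $\kappa_{\mathbf B^\star}\ge\kappa$, then*
$$
0\le a(\lambda r-\operatorname{Tr}\mathbf R_{11})\le\big(\|\boldsymbol\zeta\|_2+\lambda\sqrt{r/\kappa}\big)\sqrt\ell-\ell+m^2\tau. \tag{15}
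$$
*Consequently, if the design, $\boldsymbol\zeta$, $\lambda$ and $\tau$ are fixed, then $\mathbf R_T\to\lambda\mathbf E$ as $a\to\infty$.*

*Proof.* The left inequality follows from $\|\mathbf R\|\le\lambda$. Put $\mathbf U=\widehat{\mathbf B}-a\mathbf E$. By (8), (11) and (3),
$$
a\operatorname{Tr}\mathbf R_{11}+\langle\mathbf R,\mathbf U\rangle\ge\lambda\|\widehat{\mathbf B}\|_1-m^2\tau\ge\lambda ar-\lambda\sqrt{r\ell/\kappa}-m^2\tau .
$$
Also $\langle\mathbf R,\mathbf U\rangle=\langle\boldsymbol\zeta-\mathcal A\mathbf U,\mathcal A\mathbf U\rangle\le\|\boldsymbol\zeta\|_2\sqrt\ell-\ell$. This proves (15).

The right-hand side of (15) is bounded above uniformly in $\ell$, so $\operatorname{Tr}\mathbf R_{11}\to\lambda r$. Every row and column of $\mathbf R$ has Euclidean norm at most $\lambda$. Thus the first $r$ diagonal entries tend to $\lambda$, and the other entries of those rows and columns tend to zero. $\square$

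The second lemma measures the effect of tilting the nuclear-norm prior.

**Lemma 4.** *Let $\mathbf N$ be a random $k\times k$ matrix with density proportional to $e^{-\|\mathbf N\|_1}$, and let*
$$
\Lambda_h(\theta)=\log\mathbb E\exp\big\{\theta\operatorname{Tr}\mathbf N-\tfrac h2(\operatorname{Tr}\mathbf N)^2\big\}.
$$
*There is an absolute constant $c_0\in(0,1)$ such that, for $h=c_0/(5k^2)$ and all $\theta\ge1/3$, we have $\Lambda_h'(\theta)\ge c_0k^2$.*

*Proof.* We use twice the following consequence of polar integration. If $f$ is continuous, positively homogeneous of degree one and positive away from the origin of $\mathbb R^p$, then $f$ has the Gamma distribution with shape $p$ under the density proportional to $e^{-f}$.

We first show that $\Lambda_0(1/3)\ge c_0k^2$. In the polar decomposition $\mathbf N=\mathbf O\mathbf P$, the matrix $\mathbf O$ is Haar distributed on the orthogonal group and independent of $\mathbf P$. Orthogonal invariance and $\mathbb E\operatorname{Tr}\mathbf P=k^2$ give $\mathbb E\mathbf P=k\mathbf I$. Put
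$$
\varphi(\mathbf M)=\mathbb E\exp\{\tfrac k3\operatorname{Tr}(\mathbf O\mathbf M)\}.
$$
By Jensen's inequality conditionally on $\mathbf O$, we have $\Lambda_0(1/3)\ge\log\varphi(\mathbf I)$.

The function $\varphi$ is convex and constant on the orthogonal group. The convex hull of this group is the unit ball of the operator norm, so $\varphi\le\varphi(\mathbf I)$ on that ball. Let $\mathbf Z$ be a $k\times k$ matrix with independent standard Gaussian entries, and put $\mu=\sqrt k/15$. Then
$$
\begin{aligned}
\varphi(\mathbf I)&\ge\mathbb E\Big[\varphi\Big(\frac{\mathbf Z}{5\sqrt k}\Big)\mathbf 1_{\|\mathbf Z\|\le5\sqrt k}\Big]=\mathbb E\big[e^{\mu\operatorname{Tr}\mathbf Z}\,\mathbf 1_{\|\mathbf Z\|\le5\sqrt k}\big]\\
&=e^{\mu^2k/2}\,\mathbb P\big(\|\mathbf Z+\mu\mathbf I\|\le5\sqrt k\big)\ge\tfrac12e^{k^2/450}.
\end{aligned}
$$
The last step uses the classical bound $\mathbb E\|\mathbf Z\|\le2\sqrt k$ and Markov's inequality. In addition, $\operatorname{Tr}\mathbf O$ is symmetric with variance one, so $\varphi(\mathbf I)\ge1+k^2/18$. Together, these two bounds give $\Lambda_0(1/3)\ge c_0k^2$ for all $k\ge1$ and some absolute $c_0\in(0,1)$.

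Now let $f(\mathbf N)=\|\mathbf N\|_1-\frac13\operatorname{Tr}\mathbf N$, so that $|\operatorname{Tr}\mathbf N|\le\frac32f(\mathbf N)$. Under the density proportional to $e^{-f}$, the second moment of $\operatorname{Tr}\mathbf N$ is at most $\frac94k^2(k^2+1)\le\frac92k^4$. Jensen's inequality under this density gives
$$
\Lambda_h(1/3)\ge\Lambda_0(1/3)-\tfrac94hk^4\ge\tfrac12c_0k^2 .
$$
Since $\Lambda_h$ is convex and $\Lambda_h(0)\le0$, we get $\Lambda_h'(\theta)\ge3\Lambda_h(1/3)\ge c_0k^2$ for $\theta\ge1/3$. $\square$

### 6.5. Proof of Theorem 2

*Upper bounds.* Take $\bar{\mathbf B}=\mathbf B^\star$ and $J=[r]$. The set $K_F$ contains the kernel of $\mathcal A^*$, whose codimension is at most $m^2$. Hence $\mathbb E\operatorname{dist}(\boldsymbol\zeta,K_F)^2\le\sigma_n^2m^2$, and Lemma 2 gives the upper bound in (a).

Under the assumption of (b), integrating (4) over $\delta$ gives
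$$
\mathcal R(\lambda,\tau)\le\frac{9\lambda^2r}{4\kappa}+2m^2\tau+\sigma_n^2(8mL_\varepsilon+54).
$$
By (7), $\sigma_n^2m\le\lambda^2/(18\kappa)$. This proves (b).

*The designs.* Let $\Pi$ be the orthogonal projection onto the symmetric $k\times k$ matrices with zero trace. Put $\alpha=\sqrt{2\kappa}$. For $\beta\ge0$ and $0\le\eta\le\sqrt\kappa$, define
$$
\mathcal A\mathbf U=\big(\alpha\mathbf Y,\ \beta\,\Pi\mathbf U_{22},\ \eta\operatorname{Tr}\mathbf U_{22}\big),\qquad\mathbf Y=\mathbf U_T+\frac{\operatorname{Tr}\mathbf U_{22}}{3r}\,\mathbf E. \tag{16}
$$
The first component is expressed in the standard basis of $T$, and the second in an orthonormal basis of the range of $\Pi$. This uses at most $m^2$ observations. When $\beta=0$ we omit the second component, and $r(2m-r)+1\le2rm$ observations suffice. The remaining design matrices are zero. We denote the corresponding components of the noise and of the residual by $\boldsymbol\zeta^{(j)}$ and $\boldsymbol\rho^{(j)}$, $j=1,2,3$.

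Since $\mathbf Y$ has rank at most $2r$,
$$
\|\mathbf U_T\|_1-\tfrac13\|\mathbf U_{22}\|_1\le\|\mathbf Y\|_1\le\sqrt{2r}\,\|\mathbf Y\|_F\le\sqrt{r/\kappa}\,\|\mathcal A\mathbf U\|_2 .
$$
Thus $\kappa_{\mathbf B^\star}\ge\kappa$. Next, both $\frac1n\sum_i\mathbf X_i\mathbf X_i^\top$ and $\frac1n\sum_i\mathbf X_i^\top\mathbf X_i$ are equal to
$$
\operatorname{diag}\Big(\alpha^2m\,\mathbf I_r,\ \Big\{\alpha^2\Big(r+\frac1{9r}\Big)+\beta^2\Big(\frac{k+1}2-\frac1k\Big)+\eta^2\Big\}\mathbf I_k\Big).
$$
By (7), the pair $(\mathcal X,a\mathbf E)$ therefore belongs to $\mathcal D(r,v,\kappa)$ for every $a>0$, provided that
$$
4\kappa r+\beta^2(k+1)/2\le v^2. \tag{17}
$$
This condition always holds for $\beta=0$. Finally, computing the adjoint of (16) gives
$$
\mathbf R_T=\alpha\boldsymbol\rho^{(1)},\qquad\mathbf R_{22}=\Big(\frac{\operatorname{Tr}\mathbf R_{11}}{3r}+\eta\rho^{(3)}\Big)\mathbf I_k+\beta\boldsymbol\rho^{(2)}. \tag{18}
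$$
In each step below, we let $a\to\infty$ with the noise fixed and then apply Fatou's lemma.

*Step 1: the term $\lambda^2r/\kappa$.* Take $\beta=\eta=0$. By Lemma 3 and (18), $\boldsymbol\rho^{(1)}\to\lambda\mathbf E/\alpha$. Hence
$$
\mathcal R(\lambda,\tau)\ge\mathbb E\|\boldsymbol\zeta^{(1)}-\lambda\mathbf E/\alpha\|_F^2=\frac{\lambda^2r}{2\kappa}+\sigma_n^2r(2m-r). \tag{19}
$$

*Step 2: the term $m^2\tau$.* By (19), we may assume that $m^2\tau\ge\lambda^2/\kappa$. Let $h$ be as in Lemma 4. Take $\beta=0$ and $\eta^2=h\lambda^2/\tau$. Since $h\le1/m^2$, we have $\eta^2\le\kappa$.

The pseudo-posterior density of $\mathbf U=\mathbf B-a\mathbf E$ is proportional to
$$
\exp\Big\{-\frac1{2\tau}\|\boldsymbol\zeta-\mathcal A\mathbf U\|_2^2-\frac\lambda\tau\big(\|a\mathbf E+\mathbf U\|_1-ar\big)\Big\}. \tag{20}
$$
As $a\to\infty$, the quantity $\|a\mathbf E+\mathbf U\|_1-ar$ decreases to the directional derivative of the nuclear norm at $\mathbf E$. The subdifferential at $\mathbf E$ is $\{\operatorname{diag}(\mathbf I_r,\mathbf M):\|\mathbf M\|\le1\}$ (Watson, 1992). The limit is therefore
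$$
\operatorname{Tr}\mathbf U_{11}+\|\mathbf U_{22}\|_1=\operatorname{Tr}\mathbf Y+\|\mathbf U_{22}\|_1-\tfrac13\operatorname{Tr}\mathbf U_{22}.
$$
Change variables linearly to $\mathbf Y$ and $\mathbf N=\lambda\mathbf U_{22}/\tau$. Up to a constant, the limit of (20) is the product of a Gaussian density in $\mathbf Y$ and the function
$$
\exp\Big\{-\|\mathbf N\|_1+\theta\operatorname{Tr}\mathbf N-\frac h2(\operatorname{Tr}\mathbf N)^2\Big\},\qquad\theta=\frac13+\frac{\eta\zeta^{(3)}}\lambda .
$$
This limit dominates (20), is integrable and has finite first moments. By dominated convergence,
$$
\operatorname{Tr}\widehat{\mathbf B}_{22}\to\frac\tau\lambda\,\Lambda_h'(\theta).
$$
The third component of (16) gives $\ell\ge\eta^2(\operatorname{Tr}\widehat{\mathbf B}_{22})^2$. On the event $\zeta^{(3)}\ge0$, which has probability $1/2$, Lemma 4 yields
$$
\liminf_{a\to\infty}\ell\ge h\tau c_0^2k^4=c_0^3k^2\tau/5 .
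$$
Thus $\mathcal R(\lambda,\tau)\ge c_0^3m^2\tau/40$. Together with (19), this proves the lower bound in (a).

*Step 3: below the threshold.* Assume the conditions of (c). In view of (a), it suffices to prove that $\mathcal R(\lambda,\tau)\ge c_\varepsilon'\sigma_n^2m^2$ for some $c'_\varepsilon>0$. This follows from (19) if $r\ge\varepsilon m/20$, or if $m$ is bounded by a constant depending only on $\varepsilon$. We may thus assume that $r<\varepsilon m/20$ and that $m$ is large.

By (7), we then have $4\kappa r\le\varepsilon v^2/10$. So (17) holds for
$$
\eta=0,\qquad\beta^2=\frac{2(1-\varepsilon/10)v^2}{k+1}.
$$
By Lemma 3, $\operatorname{Tr}\mathbf R_{11}/(3r)\to\lambda/3$. Since $\|\mathbf R_{22}\|\le\lambda$, equation (18) shows that the largest eigenvalue of the symmetric matrix $\boldsymbol\rho^{(2)}$ has upper limit at most
$$
\frac{2\lambda}{3\beta}\le\frac{1-\varepsilon/3}{\sqrt{1-\varepsilon/10}}\,\sigma_n\sqrt{2(k+1)}\le\Big(1-\frac\varepsilon5\Big)\sigma_n\sqrt{2(k+1)} .
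$$
Let $\nu_1,\dots,\nu_k$ be the eigenvalues of $\boldsymbol\zeta^{(2)}/\{\sigma_n\sqrt{2(k+1)}\}$. We have $\ell\ge\|\boldsymbol\zeta^{(2)}-\boldsymbol\rho^{(2)}\|_F^2$. Keeping only the diagonal entries in an eigenbasis of $\boldsymbol\zeta^{(2)}$, we obtain
$$
\mathcal R(\lambda,\tau)\ge2\sigma_n^2k(k+1)\,\mathbb E\Big[\frac1k\sum_{j=1}^k\Big(\nu_j-1+\frac\varepsilon5\Big)_+^2\Big]. \tag{21}
$$

The matrix $\boldsymbol\zeta^{(2)}/\sigma_n$ has the law of $\mathbf M-(\operatorname{Tr}\mathbf M/k)\mathbf I$, where $\mathbf M$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $1/2$. The shift $\operatorname{Tr}\mathbf M/k$ has variance $1/k$. By Wigner's theorem, the mean empirical distribution of the $\nu_j$ converges weakly to the semicircle law on $[-1,1]$. The expectation in (21) therefore has lower limit at least
$$
\frac2\pi\int_{-1}^1\Big(x-1+\frac\varepsilon5\Big)_+^2\sqrt{1-x^2}\,{\rm d}x>0 .
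$$
This expectation depends only on $k$ and $\varepsilon$, and $k\ge m/2$. This proves (c). $\square$

### 6.6. Proof of Theorem 3

Take $\mathcal A\mathbf U=(\alpha\mathbf U_T,\beta\mathbf U_{22})$ with $\alpha^2=2\kappa$ and $\beta^2=v^2/m\ge\alpha^2$. Then $v_{\mathcal X}^2\le m\beta^2=v^2$. Moreover, $\kappa_{\mathbf B^\star}\ge\kappa$ because $\|\mathbf U_T\|_1\le\sqrt{2r}\|\mathbf U_T\|_F$. Indexing the components as before, we have $\mathbf R_T=\alpha\boldsymbol\rho^{(1)}$ and $\mathbf R_{22}=\beta\boldsymbol\rho^{(2)}$.

By the Paley–Zygmund inequality, $\|\boldsymbol\zeta^{(2)}\|_F\ge\sigma_nk/2$ with probability at least $3/16$. Independently, $\langle\boldsymbol\zeta^{(1)},\mathbf E\rangle\le0$ with probability $1/2$. Since $3/32>1/11$, there is a finite $z$ such that these two events and $\|\boldsymbol\zeta\|_2\le z$ hold together with probability at least $1/11$. We work on this intersection.

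Put $\lambda_1=\sigma_nv/6$, and choose $a$ so large that
$$
\Big(\frac z{\lambda_1}+\sqrt{\frac r\kappa}\Big)\sigma_nm+\frac{m^2\bar\tau}{\lambda_1}\le\frac{ar}2. \tag{22}
$$
Let $\lambda>0$ and $\tau\in[0,\bar\tau]$ be arbitrary.

If $\lambda\le\lambda_1$, then (8) gives
$$
\|\boldsymbol\rho^{(2)}\|_F\le\frac{\sqrt k\,\lambda}\beta\le\frac{\sigma_n\sqrt{km}}6\le\frac{\sigma_nk}4.
$$
Hence $\ell\ge\sigma_n^2k^2/16\ge\sigma_n^2m^2/64$.

If $\lambda>\lambda_1$, we may assume that $\ell\le\sigma_n^2m^2$, since otherwise there is nothing to prove. Then (15) and (22) give $\operatorname{Tr}\mathbf R_{11}\ge\lambda r/2$. It follows that $\langle\boldsymbol\rho^{(1)}-\boldsymbol\zeta^{(1)},\mathbf E\rangle\ge\lambda r/(2\alpha)$. As $\|\mathbf E\|_F^2=r$, we conclude that
$$
\ell\ge\frac{\lambda^2r}{4\alpha^2}\ge\frac{\sigma_n^2v^2r}{288\,\kappa}.\qquad\square
$$
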